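\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}
\usepackage{enumitem,booktabs}
\usepackage[hidelinks]{hyperref}

\setlist{itemsep=2pt,topsep=4pt}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\FO}{\mathsf{FO}(=)}
\newcommand{\LFD}{\mathsf{LFD}}
\newcommand{\LE}{\mathsf{LFD}^{=}}
\newcommand{\AEA}{\forall\exists\forall}
\newcommand{\T}{\mathbf T}
\newcommand{\ttr}{\mathbf t}
\newcommand{\M}{\mathfrak M}
\newcommand{\NN}{\mathfrak N}
\newcommand{\N}{\mathbb N}
\newcommand{\F}{\mathbb F}
\newcommand{\iv}[1]{\llbracket #1\rrbracket}
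\newcommand{\One}{\mathsf{One}}
\newcommand{\Succ}{\mathsf{Succ}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\Mul}{\mathsf{Mul}}
\newcommand{\Num}{\mathsf{Num}}
\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\Pos}{\mathsf{Pos}}
\newcommand{\Tgt}{\mathsf{Tgt}}
\newcommand{\Own}{\mathsf{Own}}
\newcommand{\Next}{\mathsf{Next}}
\newcommand{\Done}{\mathsf{Done}}
\newcommand{\Obj}{\mathsf{Obj}}
\newcommand{\First}{\mathsf{First}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\Tr}{\mathsf{Tr}}
\newcommand{\Val}{\mathsf{Val}}

\title{\textbf{Every Undecidable Prefix Class Faithfully Interprets\\ All Finitely Axiomatized Theories}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A SAT reduction need not make a model of its input definable in each model of its output. We show that this can always be arranged for the prefix classes of the classical decision problem. Take any undecidable prefix class, with or without equality and function symbols, and with unrestricted predicates. From a first-order sentence $\varphi$ we compute a sentence $\varphi^*$ of the class and a parameter-free interpretation that turns every model of $\varphi^*$ into a model of $\varphi$ and yields all countable models of $\varphi$. The same holds for the Kahr class and for the dependence logic $\LFD$ with equality. Thus a prefix class either has the finite model property or faithfully interprets every finitely axiomatized theory. Moreover, over one $\AEA$ axiom, all sentences in a given finite relational vocabulary translate faithfully into existential sentences. Undecidability alone does not give such results, as tiling sentences show. Our reductions do not preserve finite satisfiability.
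\end{abstract}

\section{Prefix classes, interpretations, and the results}

Vocabularies are finite, predicates have positive arity, and domains are nonempty. `Countable' includes finite. We write $\iv{\alpha}$ for $1$ if $\alpha$ holds and for $0$ otherwise.

\smallskip
{\bf The question.} Van Benthem, Shi and Ouyang \cite{BSO26} connect first-order logic with identity, $\FO$, to three extensions of the dependence logic $\LFD$ of \cite{BV21}. Some of their connections are faithful translations and others are only SAT reductions. They end by asking how near the second kind can come to the first.

Their reduction to $\LE$, which develops the reduction from the Kahr class in \cite{GP21}, illustrates the gap. The source model is recovered as the set of values of ground Skolem terms. That set is generated by an induction outside the target model, so the proof gives no way of speaking about the source model in the target vocabulary. The classical reductions through Herbrand universes and tilings have the same feature. We show that for every undecidable prefix class the outside induction can be replaced by a first-order definition.

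\smallskip
{\bf Prefix classes.} A \emph{prefix class} is given by a set $\Pi$ of words over $\{\forall,\exists\}$, closed under deleting letters, and by one of the four settings below. It consists of all prenex sentences of that setting with prefix in $\Pi$. Predicates are unrestricted, and so are function symbols and constants where functions are allowed.
\begin{center}
\begin{tabular}{@{}llll@{}}
\toprule
Functions & Equality & Critical prefixes & If $\Pi$ has none, it lies within\\
\midrule
no & no & $\AEA$, $\forall\forall\forall\exists$ & $\exists^*\forall^*\cup\exists^*\forall^{\le2}\exists^*$\\
no & yes & $\AEA$, $\forall\forall\exists$ & $\exists^*\forall^*\cup\exists^*\forall^{\le1}\exists^*$\\
yes & no & $\forall\forall$ & $\exists^*\forall^{\le1}\exists^*$\\
yes & yes & $\forall$ & $\exists^*$\\
\bottomrule
\end{tabular}
\end{center}
The classes in the last column have the finite model property and are decidable \cite[Chapter~6]{BGG97}. Each critical prefix makes satisfiability undecidable; see \cite{KMW62,Gur76,Gol84,BGG97}. The \emph{Kahr class} consists of the $\AEA$ sentences without equality or functions that have one binary predicate and otherwise only unary ones. It too is undecidable \cite[Chapter~3]{BGG97}.

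\smallskip
{\bf Definable reductions.} An \emph{interpretation} $\T$ specifies, by first-order formulas without parameters, a set of tuples, an equivalence relation on it, and a structure on the quotient. We write $\T(\NN)$ for the structure obtained from $\NN$. Each sentence $\sigma$ has a compositional translation $\sigma^\T$ such that $\T(\NN)\models\sigma$ iff $\NN\models\sigma^\T$. Interpretations compose.

\begin{definition}\label{def:red}
A \emph{definable reduction} of $\FO$ to a class $\mathcal X$ of sentences computes from each sentence $\varphi$ a sentence $\varphi^*\in\mathcal X$ and an interpretation $\T$ such that
\begin{enumerate}[label=(\alph*)]
\item $\T(\NN)$ is a model of $\varphi$ for every $\NN\models\varphi^*$;
\item every countable model of $\varphi$ is isomorphic to $\T(\NN)$ for some $\NN\models\varphi^*$.
\end{enumerate}
If there is such a reduction, we call $\mathcal X$ an \emph{interpretation class}.
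\end{definition}

The map $\varphi\mapsto\varphi^*$ is then a SAT reduction. By the L\"owenheim--Skolem theorem we also have
\[
 \varphi\models\sigma\quad\Longleftrightarrow\quad\varphi^*\models\sigma^\T
\]
for all $\sigma$ in the vocabulary of $\varphi$. That is, $\T$ is a \emph{faithful interpretation} of $\varphi$ in $\varphi^*$.

\smallskip
{\bf Main results.}

\begin{theorem}\label{thm:main}
For a prefix class $\mathcal X$ the following are equivalent.
\begin{enumerate}[label=\textup{(\arabic*)}]
\item Satisfiability for $\mathcal X$ is undecidable.
\item $\mathcal X$ is an interpretation class.
\item Some satisfiable sentence of $\mathcal X$ interprets Robinson arithmetic.
\end{enumerate}
The Kahr class is also an interpretation class.
\end{theorem}

We will use the theorem of Craig and Vaught \cite{CV58}: if a recursively axiomatized theory in a finite vocabulary has no finite models, then its models are exactly the reducts of the models of one sentence. Applying a definable reduction to that sentence gives the following.

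\begin{corollary}
Let $\mathcal X$ be the Kahr class or an undecidable prefix class. Every consistent recursively axiomatized theory with a finite vocabulary and no finite models is faithfully interpreted in a single satisfiable sentence of $\mathcal X$.
\end{corollary}

This applies to Peano arithmetic, and to $\mathsf{ZFC}$ if it is consistent. In Definition~\ref{def:red} the interpretation depends on $\varphi$, and the sentences $\sigma^\T$ can be complicated. Our second theorem removes both features. It has the format of the faithful translations in \cite{BSO26}, with surjectivity onto countable models.

\begin{theorem}\label{thm:uniform}
For each finite relational vocabulary $\tau$ there are a relational equality-free $\AEA$ sentence $\Gamma$, an interpretation $\T$, and a computable map $\ttr$ from $\tau$-sentences of $\FO$ to existential sentences in the vocabulary of $\Gamma$, such that
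\[
 \T(\NN)\models\sigma\iff\NN\models\ttr(\sigma)\qquad\text{for all }\NN\models\Gamma\text{ and all }\sigma.
\]
Every countable $\tau$-structure is isomorphic to such a $\T(\NN)$. Hence $\Sigma\models\sigma$ iff $\Gamma,\ttr(\Sigma)\models\ttr(\sigma)$.
\end{theorem}

{\bf Earlier work.} For generous prefixes Theorem~\ref{thm:main} is easy. Skolem's $\forall^*\exists^*$ normal form, for instance, only adds predicates. For the critical prefixes and the Kahr class, the earlier results known to us concern satisfiability and finite satisfiability. Tarski and Givant \cite{TG87} formalize set theory with three variables, but they reuse the variables under nested quantifiers. On the negative side, Je\v r\'abek \cite{Jer20} shows that consistent existential theories interpret no infinite linear order, although they can represent all partial recursive functions.

Our proofs borrow several ideas. The shortening of definable cuts is Solovay's; see \cite{HP93}, and \cite{Sve07} for partial operations. Valuations at different primes serve as coordinates in Aanderaa and Lewis \cite{AL74} and in Greenfeld and Tao \cite{GT23}, who also use the last nonzero digit and the deletion of the lowest scale. Marks that alternate along diagonals occur in Kari \cite{Kar92}. The passage from a product of separate ranges to one domain follows \cite[Sections~2 and~4]{BSO26}. Section~\ref{sec:goldfarb} rearranges Goldfarb's construction \cite{Gol84}. The main new step is in Section~\ref{sec:aea}: we give an $\AEA$ description of $p$-adic counting whose correctness has a first-order inductive invariant in every model.

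\smallskip
{\bf Plan and appendices.} Sections~\ref{sec:succ} and~\ref{sec:aea} treat the prefix $\AEA$. Section~\ref{sec:other} treats the other critical prefixes and $\LE$, and Section~\ref{sec:uniform} proves Theorem~\ref{thm:uniform}. Appendix~A deals with the Kahr class. Appendix~B gives a class that admits a SAT reduction from $\FO$ but no definable one.

\section{Reducing $\FO$ to successor sentences}\label{sec:succ}

\subsection{The main result}

A \emph{successor sentence} has the form
\begin{equation}\label{eq:succ}
 \exists x\,\One(x)\ \land\ \forall x\exists y\,\Succ(x,y)\ \land\ \forall v_1\ldots v_n\,\theta,
\end{equation}
where $\theta$ is quantifier-free, relational and equality-free. A model is \emph{standard} if its domain is the set $\N_+$ of positive integers, $\One=\{1\}$, and $\Succ$ is the successor relation.

\begin{proposition}\label{prop:succ}
From $\varphi$ one can compute a successor sentence $\chi$ and an interpretation that takes every model of $\chi$ to a model of $\varphi$. Every countable model of $\varphi$ arises from a standard model of $\chi$.
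\end{proposition}

\subsection{The syntactic mapping}

Replace the function symbols of $\varphi$ by suitably axiomatized graphs, and replace equality by a predicate $\approx$ axiomatized as a congruence. Let $\varphi_0$ be a prenex form of the result, with matrix $\mu(\bar x,y_1,\ldots,y_m)$. Here $\bar x$ lists the universal variables, and $\bar x_j$ lists those preceding the existential variable $y_j$. Define terms over $1,+,\cdot$ by
\[
 \langle\,\rangle=1,\qquad \langle\bar a,b\rangle=(\langle\bar a\rangle+b)^2+b,\qquad
 \pi_j(\bar x_j)=(m+1)\langle\bar x_j\rangle+j.
\]
On $\N_+$ the $\pi_j$ are injective and exceed their arguments. Their ranges are disjoint and contain no multiple of $m+1$.

The universal part of $\chi$ consists of the following clauses, where $F$ ranges over two fresh predicates $\Add$ and $\Mul$:
\begin{gather}
 \One(e)\land\Succ(x,y)\to\Add(x,e,y),\qquad \One(e)\to\Mul(x,e,x),\label{a1}\\
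 F(x,a,u)\land F(u,b,w)\land F(a,b,c)\to F(x,c,w),\label{a2}\\
 \Mul(x,a,u)\land\Mul(x,b,v)\land\Add(a,b,c)\land\Add(u,v,w)\to\Mul(x,c,w),\label{a3}\\
 \textstyle\bigwedge_j\text{`}y_j=\pi_j(\bar x_j)\text{'}\to\mu(\bar x,\bar y).\label{a4}
\end{gather}
The antecedent of \eqref{a4} is written as a conjunction of $\One$-, $\Add$- and $\Mul$-atoms, with further universal variables for the subterms.

\subsection{Two model constructions}

\begin{proof}[Proof of Proposition~\ref{prop:succ}]
In a model of $\chi$ put
\[
 A=\{a:\forall x\,\exists y\ \Add(x,a,y)\},\qquad
 B=\{b\in A:\forall x\in A\ \exists y\in A\ \Mul(x,b,y)\}.
\]
By \eqref{a1}, every element of $\One$ lies in $B$. For $a,b\in A$ there is $c$ with $\Add(a,b,c)$, and every such $c$ lies in $A$ by \eqref{a2}. If $a,b\in B$, this closure of $A$ together with \eqref{a3} gives $c\in B$. For $a,b\in B$ there is also $c\in A$ with $\Mul(a,b,c)$, and $c\in B$ by \eqref{a2}.

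We can therefore choose an element $1$ and operations $+,\cdot$ on $B$ that select witnesses for $\One,\Add,\Mul$. By \eqref{a4}, the terms $\pi_j$ then denote Skolem functions for $\varphi_0$ in the substructure $B$. So $B/{\approx}$ is a model of $\varphi$. This quotient is our interpretation. The chosen operations play no part in its definition.

Conversely, let $\M$ be a countable model of $\varphi$, viewed as a model of $\varphi_0$ with Skolem functions $f_j$. Map the multiples of $m+1$ onto $M$, and extend this by recursion to $h:\N_+\to M$ with $h(\pi_j(\bar a))=f_j(h\bar a)$. Pull all relations back along $h$, and give $\One,\Succ,\Add,\Mul$ their usual meanings. This is a standard model of $\chi$. In it $A=B=\N_+$ and $B/{\approx}\cong\M$.
\end{proof}

\section{Reducing successor sentences to the prefix $\AEA$}\label{sec:aea}

\subsection{The main result}

Call $\kappa=\forall x\exists y\forall z\,\psi(x,y,z)$ \emph{basic} if $\psi$ is a Boolean combination of unary atoms and of binary atoms on the pairs $(x,z)$, $(z,x)$, $(y,z)$, $(z,y)$, without equality or function symbols.

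Two elements of a relational structure are \emph{indiscernible} if replacing one by the other in an argument place of a predicate never changes a truth value. This is a definable congruence, and factoring it out preserves equality-free sentences. A \emph{chain model} of $\kappa$ has domain $\N$, has no two distinct indiscernible elements, and satisfies $\psi(a,a+1,b)$ for all $a,b$.

\begin{theorem}\label{thm:aea}
From a successor sentence $\chi$ one can compute a basic sentence $\kappa$ and an interpretation that takes every model of $\kappa$ to a model of $\chi$. Every standard model of $\chi$ arises from a chain model of $\kappa$.
\end{theorem}

\subsection{The idea in outline}

An integer $x$ will stand for the assignment $(\nu_{p_1}(x),\ldots,\nu_{p_k}(x))$ of its valuations at $k$ primes. A single chain of integers then runs through all assignments, and $k$-ary predicates become unary.

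An arbitrary model of a basic sentence looks quite unlike a chain. It has no marked origin, witnesses for $y$ are not unique, and some elements are witnesses for nothing. We handle this by self-similarity. Deleting the elements of valuation $0$ from any model of our counting rules leaves a model of the same rules. So the first-order statement `the elements of valuation at least that of $z$ obey the rules' is inductive, and it picks out well-behaved valuations.

\subsection{Clocks}

Fix an odd prime $p$. A function with finitely many possible values is coded by one predicate for each value, with clauses saying that exactly one of them holds. Consider a nonempty set $X$ with a subset $Z$ and functions
\[
 c:X\to\F_p\setminus\{0\},\quad \delta:X^2\to\{-2,\ldots,2\},\quad
 d_{-1},d_0,d_1:X^2\to\F_p,\quad g:X^2\to\{1,-1\}.
\]
An index $j\in\{-1,0,1\}$ is \emph{active} for $z$ unless $j=-1$ and $z\in Z$. Write $x\rightsquigarrow y$ if at least one of $x,y$ lies in $Z$ and
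\begin{equation}\label{eq:step}
 d_j(y,z)=d_j(x,z)-\iv{\delta(x,z)\ge j}\qquad\text{for all $z$ and all $j$ active for $z$.}
\end{equation}
Let $\varepsilon(x,z)$ be $1$ if $\delta(x,z)=0$, and $-1$ otherwise.

\begin{definition}
This structure is a \emph{$p$-clock} if the following hold for all $x,z$.
\begin{enumerate}[label=(C\arabic*),leftmargin=3em]
\item $\delta(z,x)=-\delta(x,z)$. If $\delta(x,z)\ne0$, then $g(x,z)$ is its sign.
\item Let $j$ be active for $z$. If $\delta(x,z)=j$ then $d_j(x,z)=c(x)$, and if $\delta(x,z)>j$ then $d_j(x,z)=0$.
\item If $z\in Z$, then $\delta(x,z)\ge0$, with equality exactly when $x\in Z$.
\item There are $x',z'$ with $x\rightsquigarrow x'$, $z\rightsquigarrow z'$ and $g(x',z')=\varepsilon(x,z)\,g(x,z)$.
\end{enumerate}
\end{definition}

Being a $p$-clock is a first-order property. To enforce it by a basic sentence, take a further function $g':X^2\to\{1,-1\}$. Let $\psi_p(x,y,z)$ be the conjunction of (C1)--(C3), $Z(x)\lor Z(y)$, the equations \eqref{eq:step} for the indices active for $z$, and
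\[
 g(y,z)=g'(x,z),\qquad g'(z,y)=\varepsilon(z,x)\,g(z,x).
\]
Every model of $\forall x\exists y\forall z\,\psi_p$ is a $p$-clock. Indeed, if $x',z'$ are the witnesses for $x,z$, then $g(x',z')=g'(x,z')=\varepsilon(x,z)\,g(x,z)$.

\begin{example}[The standard clock]\label{ex:clock}
Let $X$ be the negative integers and $\nu$ the $p$-adic valuation. Let $Z=\{x:\nu(x)=0\}$, let $\delta(x,z)$ be $\nu(x)-\nu(z)$ truncated to $[-2,2]$, and put
\[
 c(x)=x/p^{\nu(x)}\bmod p,\qquad d_j(x,z)=\lfloor x/p^{\nu(z)+j}\rfloor\bmod p.
\]
Suppose $x\ne z$ and $\nu(x-z)=a$. Then $\delta(x-n,z-n)$ is positive iff $p^{a+1}\mid x-n$, and negative iff $p^{a+1}\mid z-n$. So as $n=0,1,\ldots$, the nonzero terms alternate in sign. Let $g(x,z)$ be the sign of the first of them, and put $g(x,x)=1$ and $g'(x,z)=g(x-1,z)$. Then $\psi_p(x,x-1,z)$ holds for all $x,z$. Distinct elements differ in some $p$-adic digit, so $d_0$ discerns them.
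\end{example}

\begin{lemma}[Self-similarity]\label{lem:renorm}
In a $p$-clock put $X'=X\setminus Z$. There is $Z'\subseteq X'$ such that:
\begin{enumerate}[label=\textup{(\roman*)}]
\item for $z\in Z$ and $x\in X'$, the value $\delta(x,z)$ is $1$ if $x\in Z'$ and $2$ otherwise;
\item for each $x\in X$ there is $y\in X'$ with $d_0(x,w)=d_0(y,w)$ for all $w\in X'$;
\item $X'$, with $Z'$ and the restricted functions, is a $p$-clock.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{run} is an infinite sequence $x_0\rightsquigarrow x_1\rightsquigarrow\cdots$. By (C4), any two elements $x_0,w_0$ start \emph{coupled} runs, along which $g(x_{i+1},w_{i+1})=\varepsilon(x_i,w_i)\,g(x_i,w_i)$. In particular $Z\ne\varnothing$. We use the following observation twice.
\begin{quote}
$(*)$ Let two infinite sequences in $\F_p$ each drop by $1$ at every step. If both have their $n$th term in $\{0,\gamma_n\}$ for all $n$, then they coincide.
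\end{quote}
This holds because $p\ge3$, so that neither sequence vanishes at one of the first three indices.

\emph{The shape of runs.} Fix $z\in Z$. By (C3) and \eqref{eq:step}, $d_0(\cdot,z)$ drops by $1$ at every step of a run. By (C2) it equals $c$ on $Z$ and $0$ on $X'$. So every run meets $X'$. If $x_0\in X'$, then
\begin{equation}\label{eq:shape}
 x_i\in X'\iff p\mid i,\qquad\text{and}\qquad c(x_i)=-i\quad\text{when }p\nmid i.
\end{equation}
For $u\in Z$ and $w\in X'$ we have $\delta(u,w)<0$, so a step from $u$ leaves $d_0(\cdot,w)$ unchanged. Following a run to its first element of $X'$ proves (ii).

\emph{The set $Z'$.} For $x\in X'$ put $e(x)=d_1(x,z)$. This is $c(x)$ if $\delta(x,z)=1$, and $0$ if $\delta(x,z)=2$. Along a run, $d_1(\cdot,z)$ drops exactly at the steps from $X'$. Hence for $x_0\in X'$,
\begin{equation}\label{eq:e}
 e(x_{np})=e(x_0)-n.
\end{equation}
By $(*)$ with $\gamma_n=c(x_{np})$, the function $e$ does not depend on $z\in Z$. So $Z'=\{x\in X':e(x)\ne0\}$ satisfies (i).

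\emph{Conditions \textup{(C1)}, \textup{(C2)} and \textup{(C4)} for $X'$.} The first two are inherited. Let $w\in X'$, and let $j$ be active for $w$ in the sense of $Z'$. By (i), $\delta(u,w)<j$ for all $u\in Z$. So $d_j(x_p,w)=d_j(x_1,w)$ on every run starting in $X'$. Together with \eqref{eq:e}, this gives $x_0\rightsquigarrow x_p$ in the new structure. On coupled runs from $X'$ we have $\delta(x_i,w_i)=0$ whenever $p\nmid i$, by (C3). Hence $g(x_p,w_p)=g(x_1,w_1)$, which proves (C4).

\emph{Condition \textup{(C3)} for $X'$.} Let $w\in Z'$, and take any run from $x_0\in X'$. For $n\ge1$, the elements $x_{np-1}$ and $x_{np+1}$ lie in $Z$, so $\delta(\cdot,w)=-1$ at both. By \eqref{eq:shape}, (C2) and \eqref{eq:step} in the old clock, $d_{-1}(\cdot,w)$ takes the values $1,0,-1$ at $x_{np-1},x_{np},x_{np+1}$. The second drop gives $\delta(x_{np},w)\ge-1$, and the value $0$ excludes $\delta(x_{np},w)=-1$. Thus
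\begin{equation}\label{eq:later}
 \delta(x_{np},w)\ge0\qquad(n\ge1,\ w\in Z').
\end{equation}
Suppose that also $\delta(x_0,w)\ge0$. Then $d_0(x_{np},w)$ drops by $1$ with each $n$ and lies in $\{0,c(x_{np})\}$. By $(*)$, $d_0(x_0,w)=e(x_0)$. With (C2) we obtain, for all $x\in X'$ and $w\in Z'$:
\begin{equation}\label{eq:half}
 \text{if }\delta(x,w)\ge0,\text{ then }\ \delta(x,w)=0\iff x\in Z'.
\end{equation}

It remains to exclude $\delta(x_0,w_0)<0$ for $x_0\in X'$ and $w_0\in Z'$. If $x_0\in Z'$, this contradicts \eqref{eq:half} with the roles exchanged. So $e(x_0)=0$ and $e(w_0)=r$ for some $0<r<p$. Take coupled runs and apply \eqref{eq:e}--\eqref{eq:half}. For $0<n<r$, both $x_{np}$ and $w_{np}$ lie in $Z'$, so $\delta(x_{np},w_{np})=0$. Next, $x_{rp}\in Z'$ and $w_{rp}\notin Z'$, so $\delta(w_{rp},x_{rp})>0$. By (C1), $g(x_0,w_0)=g(x_{rp},w_{rp})=-1$. But $g$ changes sign exactly once between these two pairs, namely at the first step. This is a contradiction.
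\end{proof}

\subsection{Levels and digits}

In a $p$-clock put $X_z=\{x:\delta(x,z)\ge0\}$ and $Z_z=\{x:\delta(x,z)=0\}$. By (C1), $z\in Z_z$. Call $z$ \emph{regular} if it satisfies three first-order conditions:
\begin{enumerate}[label=(R\arabic*),leftmargin=3em]
\item $X_z$, with $Z_z$ and the restricted functions, is a $p$-clock;
\item for $x\in X_z$ and $u\notin X_z$ we have $\delta(x,u)\ge1$, and $\delta(x,u)=2$ if $x\notin Z_z$;
\item for each $x\in X$ there is $y\in X_z$ with $d_0(x,w)=d_0(y,w)$ for all $w\in X_z$.
\end{enumerate}
Every $z\in Z$ is regular, since then $X_z=X$ and $Z_z=Z$. Now let $z$ be regular.
\begin{itemize}
\item If $\delta(w,z)=0$, then (R2) and (C3) for $X_z$ give $X_w=X_z$ and $Z_w=Z_z$. So $w$ is regular.
\item If $\delta(w,z)=1$, apply Lemma~\ref{lem:renorm} to the clock $X_z$. Then $w\in Z'$, and (R2), (i) and (iii) give $X_w=X_z\setminus Z_z$ and $Z_w=Z'$. Conditions (R1), (R2), (R3) pass from $z$ to $w$ by (iii), (i), (ii) respectively. Such a $w$ exists because $Z'\ne\varnothing$.
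\end{itemize}

The \emph{levels} are the sets $a=Z_z$ with $z$ regular, and we write $X_a$ for $X_z$. They are the classes of a definable equivalence relation on the regular elements. For regular $z,w$, condition (R2) shows that $\delta(w,z)\ge0$ iff $X_w\subseteq X_z$. Hence
\[
 a\le b\quad:\Longleftrightarrow\quad X_b\subseteq X_a
\]
is a linear order on the levels, with least element $0=Z$. Each level $a$ has an immediate successor $a+1$, given by $X_{a+1}=X_a\setminus a$. For $z\in a$ and any $x$,
\begin{equation}\label{eq:levels}
 \delta(x,z)=0\iff x\in a,\qquad \delta(x,z)=1\iff x\in a+1.
\end{equation}

A set of levels is \emph{inductive} if it contains $0$ and is closed under successor. A \emph{cut} is an inductive initial segment. Every definable inductive set $I$ contains the definable cut $\{a:b\in I\text{ for all }b\le a\}$. In the standard clock the levels are the sets of constant valuation, and an inductive set contains them all.

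The \emph{digit} of $x$ at level $a$ is $x[a]=d_0(x,z)$, where $z\in a$. For $x\in X_a$ this is $c(x)$ if $x\in a$ and $0$ otherwise, whichever $z\in a$ we take. By (R3) it is therefore independent of $z$ for every $x$. We also see that $x\in X_{a+1}$ iff $x\in X_a$ and $x[a]=0$. So the levels $a$ with
\[
 X_a=\{x:x[b]=0\text{ for all }b<a\}
\]
form a definable inductive set. On a definable cut within it we have:
\begin{enumerate}[label=(D\arabic*),leftmargin=3em]
\item $x\in a$ iff $a$ is the first level at which $x$ has a nonzero digit;
\item if $x\rightsquigarrow y$, then $y[a]=x[a]-\iv{x[b]=0\text{ for all }b<a}$.
\end{enumerate}
Here (D2) is \eqref{eq:step} for $j=0$. It is the rule for subtracting one in base $p$.

\subsection{A definable product of levels}

Let $p_1,\ldots,p_k$ be distinct odd primes, each with its own clock vocabulary.

\begin{lemma}[Product lemma]\label{lem:product}
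One can compute formulas that define, in every model of $\forall x\exists y\forall z\bigwedge_i\psi_{p_i}$, an inductive set $J_i$ of levels of each clock $i$, such that
\[
 a_1\cap\cdots\cap a_k\ne\varnothing\qquad\text{for all }a_1\in J_1,\ldots,a_k\in J_k.
\]
\end{lemma}

\begin{proof}
Put $q=p_1\cdots p_k$.

\emph{Arithmetic on finite strings.} Let $p$ be one of the $p_i$. Strings of $\ell$ digits, least significant first, denote residues modulo $p^\ell$. A tuple of such strings is a finite word whose letters are tuples of digits. The relation $y-x=v-u$ is defined on these words by one first-order formula, independent of $\ell$. Indeed, a carry reaches a position iff it is generated at an earlier one and propagated at all positions between.

A \emph{$(u,v)$-progression} is a sequence $x_0,\ldots,x_{2q}$ with $x_{\lambda+1}-x_\lambda=v-u$ throughout. The following finitely many first-order statements hold in all finite words. In them $\lambda,\mu\le q$.
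\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
\item If $y$ comes from $x$, and $v$ from $u$, by the rule in (D2), then $y-x=v-u$, and $u,v$ differ at position $0$.
\item Any two $(u,v)$-progressions satisfy $x'_\mu-x'_0=x_{\lambda+\mu}-x_\lambda$.
\item Let $u,v$ first differ at $a$, and take a $(u,v)$-progression in which $x_0$ vanishes below $a$. Then $x_\lambda$ vanishes below $a$, and $x_\lambda[a]=x_0[a]+\lambda(v[a]-u[a])$. If $p\nmid\mu$, then $x_\lambda$ and $x_{\lambda+\mu}$ first differ at $a$. If $\mu=p$ and $a$ is not the last position, they first differ at $a+1$.
\end{enumerate}

\emph{Transfer to a cut.} For a level $m$ of clock $i$ and a tuple $\bar x$, let $W(m,\bar x)$ be the order $[0,m]$ labelled by the digits of $\bar x$. Let $\rho$ bound the quantifier ranks of (F1)--(F3). Consider the levels $m$ such that, for all $\bar x$ of length $4q+4$, the structure $W(m,\bar x)$ agrees with some finite word on all sentences of rank at most $\rho$. This set is definable, since there are finitely many rank-$\rho$ theories. Its definition is computable, since the theory of finite words is decidable. It is inductive, since appending the same letter preserves rank-$\rho$ equivalence.

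Let $L_i$ be a definable cut within this set on which (D1) and (D2) hold. For elements of our model, let $y-x=v-u$ mean that the defining formula holds in $W(m,x,y,u,v)$ for every clock $i$ and every $m\in L_i$. We may now use (F1)--(F3) at all levels in the $L_i$.

\emph{Shifts.} Call $(u,v)$ a \emph{shift} if for every $x$ there is $y$ with $y-x=v-u$. Let $R$ be the definable set of those $\bar a\in\prod_iL_i$ for which some shift $(u,v)$ has the following property: in each clock $i$, the element $u$ vanishes below $a_i$, and $u,v$ first differ at $a_i$.

Every $x$ has one $y$ with $x\rightsquigarrow y$ in all clocks. By (D2) and (F1) any such pair is a shift, and so $\bar0\in R$.

Let $(u,v)$ witness $\bar a\in R$. Every element starts a $(u,v)$-progression; take one with $x_0=u$. By (F2), each pair $(x_\lambda,x_{\lambda+\mu})$ is a shift. By (F3), for each $i$ there is exactly one residue $\lambda_i<p_i$ such that $x_\lambda[a_i]=0$ iff $\lambda\equiv\lambda_i\pmod{p_i}$. This has two consequences.
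\begin{itemize}
\item By (F3), the shift $(x_{\lambda_i},x_{\lambda_i+p_i})$ witnesses that $\bar a$ stays in $R$ when $a_i$ is replaced by $a_i+1$.
\item By the Chinese remainder theorem, some $\lambda<q$ avoids all the residues $\lambda_i$. Then (D1) gives $x_\lambda\in a_1\cap\cdots\cap a_k$.
\end{itemize}

Finally, let $J_i$ consist of the $a\in L_i$ such that every $\bar b\in R$ with $b_i=0$ stays in $R$ when $b_i$ is replaced by $a$. By the first consequence, $J_i$ is inductive. Changing the coordinates of $\bar0$ one at a time shows $\prod_iJ_i\subseteq R$. The second consequence finishes the proof.
\end{proof}

\subsection{The syntactic mapping}\label{sec:mapping}

Let $\chi$ be as in \eqref{eq:succ}, let $r\ge2$ be its largest arity, and put $k=n+r$. We use clocks for the first $k$ odd primes. Write $Z_i,\delta_i$ for the symbols of clock $i$, and $x\sim_i z$ for $\delta_i(x,z)=0$. The first $n$ clocks stand for $v_1,\ldots,v_n$, and the others are fixed argument places.

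Introduce unary predicates $\Delta$ and $E_{ij}$ for $i,j\le k$. For each $s$-ary predicate $P$ of $\chi$ and each $\bar\imath\in\{1,\ldots,k\}^s$, introduce a unary predicate $P_{\bar\imath}$. Abbreviate $P_{n+1,\ldots,n+s}$ by $\widehat P$. The matrix of $\kappa$ is the conjunction of the $\psi_{p_i}$ with all instances of
\begin{gather}
 \textstyle\bigwedge_i Z_i(x)\to\Delta(x),\qquad \Delta(z)\land\bigwedge_i\delta_i(x,z)=1\to\Delta(x),\label{b1}\\
 \Delta(z)\land x\sim_iz\land x\sim_jz\to E_{ij}(x),\label{b2}\\
 \textstyle\bigwedge_l x\sim_{i_l}z\to(P_{\bar\imath}(x)\leftrightarrow P_{\bar\imath}(z)),\label{b3}\\
 \textstyle\bigwedge_l E_{i_l,n+l}(x)\to(P_{\bar\imath}(x)\leftrightarrow\widehat P(x)),\label{b4}\\
 Z_{n+1}(x)\to\widehat\One(x),\qquad
 \Delta(z)\land x\sim_{n+1}z\land\delta_{n+2}(x,z)=1\to\widehat\Succ(x),\label{b5}
\end{gather}
and with the formula $\theta^\dagger(x)$ obtained from $\theta$ by replacing each $P(v_{i_1},\ldots,v_{i_s})$ with $P_{\bar\imath}(x)$. The sentence $\kappa$ is basic.

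\subsection{Two model constructions}

In a model $\NN$ of $\kappa$, let $H$ be the set of $z\in\Delta$ that belong to a level in $J_i$ for every $i$. On $H$ define
\begin{equation}\label{eq:pred}
 P(z_1,\ldots,z_s)\quad:\Longleftrightarrow\quad
 \exists x\,\bigl(\textstyle\bigwedge_l x\sim_{n+l}z_l\ \land\ \widehat P(x)\bigr).
\end{equation}
Let $\T(\NN)$ be this structure modulo its indiscernibility relation.

\begin{lemma}[Backward connection]\label{lem:back}
$\T(\NN)$ is a model of $\chi$.
\end{lemma}

\begin{proof}
It suffices to check $\chi$ in $H$. By Lemma~\ref{lem:product}, for any $z_1,\ldots,z_k\in H$ there is $x$ with $x\sim_iz_i$ for all $i$. By \eqref{eq:levels} and \eqref{b3}, the value of $\widehat P(x)$ in \eqref{eq:pred} is the same for all eligible $x$.

Lemma~\ref{lem:product} gives $z\in\bigcap_iZ_i$. By \eqref{b1} and \eqref{b5}, $z\in H$ and $\One(z)$ holds. Given any $z\in H$, the lemma gives $z'$ lying one level above $z$ in every clock. By \eqref{eq:levels}, \eqref{b1} and \eqref{b5}, $z'\in H$ and $\Succ(z,z')$ holds.

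Now take $z_1,\ldots,z_n\in H$, and choose $x$ with $x\sim_iz_i$ for $i\le n$. For an atom $P(v_{i_1},\ldots,v_{i_s})$ of $\theta$, choose $x'$ with $x'\sim_iz_i$ for $i\le n$ and $x'\sim_{n+l}z_{i_l}$ for $l\le s$. By \eqref{b2}, all $E_{i_l,n+l}(x')$ hold. So \eqref{b3} and \eqref{b4} give
\[
 P_{\bar\imath}(x)\iff P_{\bar\imath}(x')\iff\widehat P(x')\iff P(z_{i_1},\ldots,z_{i_s}).
\]
Since $\theta^\dagger(x)$ holds, so does $\theta(z_1,\ldots,z_n)$.
\end{proof}

\begin{lemma}[Forward connection]
Every standard model $\M$ of $\chi$ is isomorphic to $\T(\NN)$ for a chain model $\NN$ of $\kappa$.
\end{lemma}

\begin{proof}
Put the $k$ standard clocks on the negative integers, and let $\ell_i(x)=1+\nu_{p_i}(x)$. Let $E_{ij}(x)$ mean $\ell_i(x)=\ell_j(x)$, and let $\Delta(x)$ mean that all $\ell_i(x)$ are equal. Let $P_{\bar\imath}(x)$ mean $P^{\M}(\ell_{i_1}(x),\ldots,\ell_{i_s}(x))$. Then \eqref{b1}--\eqref{b5} and $\theta^\dagger$ hold everywhere. By Example~\ref{ex:clock}, renaming $x$ as $-x-1$ gives a chain model.

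Each $J_i$ contains all levels, so $H=\Delta$. The relations \eqref{eq:pred} are the pullbacks of those of $\M$ along the surjection $\ell_1:H\to\N_+$. Since $\Succ$ discerns any two elements of $\M$, the quotient is isomorphic to $\M$.
\end{proof}

These two lemmas prove Theorem~\ref{thm:aea}.

\section{Reducing $\AEA$ to the other critical prefixes}\label{sec:other}

\subsection{The main result}

Say that a sentence \emph{covers} a basic sentence $\kappa=\forall x\exists y\forall z\,\psi$ if some interpretation takes all its models to models of $\kappa$ and yields every chain model of $\kappa$ up to isomorphism. By Proposition~\ref{prop:succ} and Theorem~\ref{thm:aea}, a class is an interpretation class as soon as it contains a cover of each basic sentence, computable together with its interpretation.

\begin{proposition}\label{prop:cover}
In each of the four settings, such covers can be computed with each critical prefix of that setting.
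\end{proposition}

Three cases need only a reduct. They are covered by $\kappa$ itself, by
\[
 \forall x\forall y\forall z\exists w\,\bigl(S(x,w)\land(S(x,y)\to\psi(x,y,z))\bigr),
 \qquad\text{and by}\qquad \forall x\forall z\,\psi(x,fx,z).
\]
The next two subsections handle the remaining cases.

\subsection{One universal quantifier, with functions and equality}\label{sec:one}

Take a constant $c$ and unary functions $l,r,f,s_1,s_2,s_3$. Consider the universal closure of
\[
 \psi(lu,flu,ru)\ \land\ ls_1u=c\ \land\ rs_1u=ru\ \land\ ls_2u=flu\ \land\ rs_2u=ru\ \land\ rs_3u=lu.
\]
Call a pair \emph{present} if it has the form $(lu,ru)$. Let $H$ be the set of $a$ such that $(a,b)$ is present for every $b$ in the range of $r$. By $s_1$ we have $c\in H$, and by $s_2$ the set $H$ is closed under $f$. By $s_3$ it is contained in the range of $r$. So all pairs from $H$ are present, and $H$ with the induced predicates satisfies $\kappa$.

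Given a chain model, let $(l,r)$ be a bijection $\N\to\N^2$, let $c=0$ and $fa=a+1$, and choose the $s_i$ accordingly. Then the sentence holds and $H=\N$.

\subsection{The prefix $\forall\forall\exists$, with equality}\label{sec:goldfarb}

Here a witness depends on two arguments, and the difficulty is to make successors unique. Goldfarb \cite{Gol84} achieves this for the standard numbers by an induction that uses auxiliary elements moving along the number line. We arrange that induction so that its hypothesis is a single formula.

\smallskip
{\bf The intended model.} Start with a chain model of $\kappa$. Its elements are the \emph{numbers}, marked by $\Num$. The predicate $O$ holds of $0$, and $\Pred(m,m-1)$ holds for $m\ge1$. Below, $F$ ranges over $\{\Pos,\Tgt\}$ and $G$ over $\{\Pred,\Pos^-,\Tgt^-\}$.

We add \emph{walkers} inductively. Whenever some $G(u,k)$ holds, add the triples $w=(u,k,j)$ for $0\le j\le k$, with the following facts:
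\begin{itemize}
\item $\Pos(w,j)$ and $\Tgt(w,k)$;
\item $F^-(w,i)$ iff $F(w,i+1)$, and $O_F(w)$ iff $F(w,0)$;
\item $\Own_G(w,u)$ iff $G(u,k)$;
\item $\Done(w)$ if $j=k$, and $\Next(w,(u,k,j+1))$ otherwise.
\end{itemize}
No other new facts hold. Each $F$ and each $G$ is a partial function into the numbers.

\smallskip
{\bf The sentence.} The prefix is $\forall x\forall y\exists z$. The matrix contains the clauses
\begin{gather}
 O(x)\land O(y)\to x=y\land\Num(x),\qquad F(x,y)\to(O(y)\leftrightarrow O_F(x)),\label{u1}\\
 \Pred(x,y)\to\Num(x)\land\Num(y)\land\neg O(x)\land x\ne y\land\psi(y,x,y),\label{u2}\\
 O_\Pos(x)\land O(y)\to\Pos(x,y),\qquad \Done(x)\land\Pos(x,y)\to\Tgt(x,y).\label{u3}
\end{gather}
It also contains, for all $F$ and $G$, the implication from condition to demand in each row below.
\begin{center}\small
\begin{tabular}{@{}rlll@{}}
\toprule
 & Condition on $(x,y)$ & Demand on $z$ & Intended $z$\\
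\midrule
1 & $x=y\land\neg\Num(x)$ & $O(z)$ & $0$\\
2 & $O(x)\land\Num(y)$ & $\Pred(z,y)$ & $y+1$\\
3 & $\Num(x)\land\Num(y)\land{}$ & $\Pred(x,z)\land\psi(z,x,y)\land{}$ & $x-1$\\
  & \quad$\neg O(x)\land\neg\Pred(x,y)$ & \quad$(\Pred(y,z)\to x=y)$ & \\
4 & $G(x,y)$ & $\Own_G(z,x)\land\Tgt(z,y)\land O_\Pos(z)\land\neg\Num(z)$ & $(x,y,0)$\\
5 & $F(y,x)\land\neg O(x)$ & $\Pred(x,z)\land F^-(y,z)$ & $x-1$\\
6 & $\Pos^-(y,x)$ & $\Pred(z,x)\land\Pos(y,z)$ & $x+1$\\
7 & $\Own_G(x,y)\land\neg\Done(x)$ & $\Next(x,z)\land\Own_G(z,y)$ & walker after $x$\\
8 & $\Own_G(y,x)\land\neg\Done(y)$ & $\Pos(y,z)\land\neg G(x,z)$ & position of $y$\\
9 & $\Next(x,y)$ & $\Tgt(x,z)\land\Tgt(y,z)$ & target of $x$\\
10 & $\Next(y,x)$ & $\Pos(y,z)\land\Pos^-(x,z)$ & position of $y$\\
\bottomrule
\end{tabular}
\end{center}

\begin{lemma}[Forward connection]
The intended model satisfies this sentence.
\end{lemma}

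\begin{proof}
Clauses \eqref{u1}--\eqref{u3} hold by construction. Each intended witness meets its demand and does not depend on $F$ or $G$. It remains to see that at most one row applies to an ordered pair $(x,y)$. Note that if the owner $u$ of a walker $(u,k,j)$ is a number, then $u=k+1$.

For two numbers, the candidates are rows 2, 3 and 4, which exclude each other. For a walker $x=(u,k,j)$ and a number $y$, row 4 needs $y<k$ and row 7 needs $y=k+1$. For a number $x$ and a walker $y=(u,k,j)$, rows 5, 6 and 8 need $x\in\{j,k\}$, $x=j-1$ and $x=k+1$ respectively. For two walkers the candidates are rows 1 and 7--10. These exclude each other, because an owner is created before its walkers, while $\Next$ links distinct walkers created together and is asymmetric.
\end{proof}

Now take any model of the sentence. It has a non-number: otherwise every element is a number, row 2 or row 3 yields a $\Pred$-fact, and row 4 gives a contradiction. By row 1 and \eqref{u1}, there is a unique element $0$ satisfying $O$, and it is a number.

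Call a binary relation $K$ \emph{sharp at} $n$ if $K(u,n)\land K(u,k)$ implies $k=n$ for all $u,k$. Call a number $n$ \emph{good} if $\Pos$ and $\Tgt$ are sharp at $n$ and the following holds.
\begin{quote}
$(W_n)$ Whenever $G(u,k)$ holds and $G$ is not sharp at $k$, there is $w$ with $\Own_G(w,u)$ and $\Pos(w,n)$ such that every $j$ with $\Tgt(w,j)$ at which $\Tgt$ is sharp equals $k$.
\end{quote}
Goodness is first-order definable. In the intended model all numbers are good.

\begin{lemma}[Backward connection]
The good numbers, with the induced predicates, form a model of $\kappa$.
\end{lemma}

\begin{proof}
The number $0$ is good, by \eqref{u1}, row 4 and \eqref{u3}. Let $n$ be good. If $w$ is as in $(W_n)$ and $k\ne n$, then $\Done(w)$ fails, since otherwise \eqref{u3} would give $\Tgt(w,n)$ and hence $n=k$.

(i) \emph{Each $G$ is sharp at $n$.} Suppose $G(u,n)$ and $G(u,k)$ with $k\ne n$. Then $G$ is not sharp at $k$, so $(W_n)$ supplies $w$, and $\Done(w)$ fails. Row 8 gives $z$ with $\Pos(w,z)$ and $\neg G(u,z)$. Sharpness of $\Pos$ forces $z=n$, a contradiction.

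(ii) \emph{There is exactly one $m$ with $\Pred(m,n)$.} Row 2 gives existence. Suppose also $\Pred(m',n)$. Then $\Pred(m,m')$ fails, since by (i) it would give $m'=n$, against \eqref{u2}. So row 3 applies to $(m,m')$. Its witness is $n$ by (i), and therefore $m=m'$.

(iii) \emph{Each $F$ is sharp at $m$.} Suppose $F(w,m)$ and $F(w,m')$. By \eqref{u2} and \eqref{u1}, neither $m$ nor $m'$ is $0$. Row 5 for $(m,w)$, together with (i), gives $F^-(w,n)$. Row 5 for $(m',w)$ gives $k$ with $\Pred(m',k)$ and $F^-(w,k)$. Then $k=n$ by (i), and $m'=m$ by (ii).

(iv) \emph{$(W_m)$ holds.} Let $G(u,k)$ hold, with $G$ not sharp at $k$. By (i), $k\ne n$, so the element $w$ from $(W_n)$ is not $\Done$. Row 7 gives $w'$ with $\Next(w,w')$ and $\Own_G(w',u)$. Row 10 and sharpness of $\Pos$ at $n$ give $\Pos^-(w',n)$. Row 6 and (ii) then give $\Pos(w',m)$. If $\Tgt(w',j)$ holds and $\Tgt$ is sharp at $j$, then the witness in row 9 is $j$. Hence $\Tgt(w,j)$, and so $j=k$.

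Thus $m$ is good. Finally, let $b$ be any number. If $\Pred(m,b)$, then $b=n$ and \eqref{u2} gives $\psi(n,m,b)$. Otherwise row 3 applies to $(m,b)$, its witness is $n$, and again $\psi(n,m,b)$ holds.
\end{proof}

This completes the proof of Proposition~\ref{prop:cover}.

\subsection{The classification}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Condition (2) implies (1) by the undecidability of $\FO$. It implies (3) because Robinson arithmetic is finitely axiomatized and satisfiable. If $\mathcal X$ has a critical prefix, then (2) holds by Proposition~\ref{prop:cover}, so all three conditions hold.

Otherwise $\mathcal X$ is decidable and has the finite model property. An interpretation takes finite structures to finite structures, so all three conditions fail. The statement about the Kahr class follows from Proposition~\ref{prop:kahr} in Appendix~A.
\end{proof}

\subsection{Dependence logic with equality}

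We return to the reduction from which we started. A dependence model is a structure with a nonempty team $A$ of assignments. At $s\in A$, the formula $\mathsf E_Y\alpha$ says that $\alpha$ holds at some member of $A$ agreeing with $s$ on $Y$. The atom $D_Yy$ says that all such members agree with $s$ on $y$, and $\mathsf A\alpha$ says that $\alpha$ holds throughout $A$. As in the standard translation of \cite{BSO26}, we regard the team as one more predicate. Definition~\ref{def:red} then makes sense for $\LE$.

\begin{proposition}
The formulas $\mathsf A\alpha$ of $\LE$ form an interpretation class.
\end{proposition}

\begin{proof}
We cover $\kappa$ by copying instructions of the kind used in \cite{GP21,BSO26}:
\begin{multline*}
 \mathsf A\bigl(\psi(x,y,z)\land D_\varnothing c\land D_{\{x\}}y\land\mathsf E_{\{z\}}(x=c)\\
 {}\land\mathsf E_{\{x,z\}}(v=y)\land\mathsf E_{\{v,z\}}(x=v)\land\mathsf E_{\{x\}}(z=x)\bigr).
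\end{multline*}
In a model, $c$ has a constant value and $y=f(x)$ for a function $f$ on the values of $x$. Call $(a,b)$ present if some assignment gives these values to $(x,z)$. Let $H$ be the set of $a$ such that $(a,b)$ is present for every value $b$ of $z$. The first instruction puts the value of $c$ in $H$. The next two close $H$ under $f$, and the last makes every element of $H$ a value of $z$. As in Section~\ref{sec:one}, $H$ satisfies $\kappa$.

Over a chain model, take all assignments with $c=0$ and $y=x+1$. Then the formula holds and $H=\N$.
\end{proof}

\section{Translating $\FO$ over one $\AEA$ axiom}\label{sec:uniform}

The idea is to store the truth value of the $m$th sentence at the $m$th level of a clock.

\begin{proof}[Proof of Theorem~\ref{thm:uniform}]
Enumerate the $\tau$-sentences effectively as $\sigma_0,\sigma_1,\ldots$. Take fresh predicates $\Obj$, $\First$, $\Step$ and $\Tr$. Let the theory $U$ say that the domain is infinite, that $\Obj$ and $\First$ are nonempty, that every element has a $\Step$-successor, and, for each $m$, that
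\[
 \forall u_0\ldots u_m\,\Bigl(\First(u_0)\land\bigwedge_{l<m}\Step(u_l,u_{l+1})\to(\Tr(u_m)\leftrightarrow\sigma_m^{\Obj})\Bigr).
\]
Here $\sigma_m^\Obj$ is the relativization of $\sigma_m$ to $\Obj$. Every countable $\tau$-structure is the $\Obj$-part of a countable model of $U$. To see this, add distinct numerals $\underline0,\underline1,\ldots$, let $\First=\{\underline0\}$, let $\Step$ be the successor on numerals and the identity elsewhere, and set $\Tr$ as required.

Let $\varphi$ be a Craig--Vaught sentence for $U$, and apply Proposition~\ref{prop:succ} to it. Let $\chi$ be the resulting successor sentence with three more universal clauses, in which $\Val$ and $\Tr'$ are fresh:
\begin{gather*}
 \One(x)\land\First(u)\to\Val(x,u),\qquad \Val(x,u)\to(\Tr'(x)\leftrightarrow\Tr(u)),\\
 \Val(x,u)\land\Succ(x,x')\land\Step(u,u')\to\Val(x',u').
\end{gather*}
The standard models built from the models of $U$ just described expand to models of $\chi$. With $h$ as in Section~\ref{sec:succ}, let $\Val(m+1,u)$ mean $h(u)=\underline m$, and let $\Tr'(m+1)$ mean $\Tr(\underline m)$.

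Any model of $\chi$ interprets a model of $U$, in which there are $\Step$-paths of every length starting in $\First$. Compare them with a $\Succ$-path $z_0,\ldots,z_m$ starting in $\One$. The new clauses show that $\Tr'(z_m)$ holds iff the $\Obj$-part of the interpreted model satisfies $\sigma_m$.

Let $\Gamma$ be the basic sentence that Theorem~\ref{thm:aea} gives for $\chi$. Let $\T$ be the composite of the two interpretations, followed by restriction to $\Obj$ and $\tau$. It yields every countable $\tau$-structure. With the notation of Section~\ref{sec:mapping}, put
\[
 \ttr(\sigma_m)=\exists x_0\ldots x_m\,\Bigl(Z_{n+1}(x_0)\land\bigwedge_{l<m}\delta_{n+1}(x_{l+1},x_l)=1\ \land\ \widehat{\Tr'}(x_m)\Bigr).
\]
Let $\NN\models\Gamma$. By \eqref{eq:levels} and \eqref{b3}, $\ttr(\sigma_m)$ says that $\widehat{\Tr'}$ holds on level $m$ of clock $n+1$. The proof of Lemma~\ref{lem:back} gives a $\Succ$-path $z_0,\ldots,z_m$ in $H$ that starts in $\One$ and has $z_l$ on level $l$ of every clock. By \eqref{eq:pred}, $\ttr(\sigma_m)$ is equivalent to $\Tr'(z_m)$, and hence to $\T(\NN)\models\sigma_m$.

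The statement about consequence follows by the L\"owenheim--Skolem theorem.
\end{proof}

\section{Discussion and further directions}

{\bf Kinds of system connection.} Definable reductions supply one of the intermediate notions sought in \cite{BSO26}. They are strictly stronger than SAT reductions, by Appendix~B. Among prefix classes, however, the two notions have exactly the same targets. Theorem~\ref{thm:uniform} goes on to a faithful translation with one side condition for all formulas of a vocabulary, whatever their number of variables. The values of $\ttr$ could not themselves all have the prefix $\AEA$, since a finite relational vocabulary has only finitely many such sentences up to equivalence.

\smallskip
{\bf What makes the upgrade possible.} The same step occurs in Section~\ref{sec:succ}, Lemma~\ref{lem:product} and Section~\ref{sec:one}. We replace the elements that are generated by the elements that can be used in every context: they can be added to everything, or can shift everything, or can be paired with everything. This set is definable, and it has the closure properties for which the generated set was wanted.

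\smallskip
{\bf What is left open.} Every clock has infinitely many levels, so our sentences $\varphi^*$ have no finite models. We do not know whether definable reductions to the Kahr class can also preserve finite satisfiability. Moreover, the classification in \cite{BGG97} takes the numbers and arities of symbols into account. We have treated the Kahr class within that finer scheme, but not all of its minimal undecidable classes. Is each of them an interpretation class?

\section{Appendix A: Reducing to One Binary Predicate}

\begin{proposition}\label{prop:kahr}
Every basic sentence $\kappa$ has a computable cover in the Kahr class.
\end{proposition}

\begin{proof}
\emph{Preparation.} For each unary predicate $P$ of $\kappa$, add a binary predicate $P^\circ$ defined by $P^\circ(x,z)\leftrightarrow P(x)$. Then add a converse for every binary predicate. Let $Q_1,\ldots,Q_m$ list all the binary predicates. Given these definitions, $\psi$ is equivalent to a conjunction of clauses whose literals have the form $\pm Q_i(z,x)$ or $\pm Q_i(z,y)$.

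We use $h$ \emph{phases}, coded by unary predicates, in the following cyclic order. First come $m$ \emph{early} phases labelled $Q_1,\ldots,Q_m$. They are followed by one \emph{reset} phase, and then by $m$ \emph{late} phases labelled $Q_1,\ldots,Q_m$. Last comes one phase for each clause, labelled by that clause.

\emph{The sentence.} It keeps the unary predicates of $\kappa$ and has one binary predicate $R$. Its matrix says that $x$ has exactly one phase, that $y$ has the next phase, and the following.
\begin{enumerate}[label=(K\arabic*),leftmargin=3em]
\item Suppose $x$ is not in the last phase. Then $x$ and $y$ agree on the unary predicates of $\kappa$, and $R(y,z)\leftrightarrow R(x,z)$ whenever the label of $z$ is a predicate.
\item If the labels of $x$ and $z$ are converse predicates, then $R(x,z)\leftrightarrow R(z,x)$. If the label of $z$ is $P^\circ$, then $R(x,z)\leftrightarrow P(x)$.
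\item Suppose the label of $z$ is a clause $C$. If $x$ is in the reset phase, then $R(x,z)\land\neg R(y,z)$. Otherwise $R(y,z)$ holds iff $R(x,z)$ holds or $x$ is a \emph{hit}.
\end{enumerate}
Here $x$ is a hit if, for some sign, $\pm R(z,x)$ holds and one of two cases applies: $x$ is in the late $Q_i$-phase and $\pm Q_i(z,x)$ occurs in $C$, or $x$ is in the early $Q_i$-phase and $\pm Q_i(z,y)$ occurs in $C$.

\emph{Backward direction.} Write $x\Rightarrow y$ if the matrix holds for all $z$. A \emph{block} is a tuple $x_0\Rightarrow\cdots\Rightarrow x_{h-1}$ that starts in the first phase. Blocks exist, and each block $\bar x$ has a continuation, that is, a block $\bar y$ with $x_{h-1}\Rightarrow y_0$. On the blocks define
\[
 P(\bar x):\Longleftrightarrow P(x_0),\qquad
 Q(\bar x,\bar z):\Longleftrightarrow R(x_i,z_j)\quad\text{where phase $j$ has label $Q$.}
\]
By (K1), the choice of $i$ does not matter. Choose $i$ labelled by the converse of $Q$. Then $R(x_i,z_j)\leftrightarrow R(z_j,x_i)$ by (K2), and the right side is independent of $j$ by (K1). So $Q$ is well defined, and the definitions of the converses and of the $P^\circ$ hold.

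Let $\bar y$ continue $\bar x$, and let $z_j$ be the member of a block $\bar z$ labelled by a clause $C$. By (K3), $R(\cdot,z_j)$ is false just after the reset phase of $\bar x$ and true at the reset phase of $\bar y$. So there is a hit in a late phase of $\bar x$ or in an early phase of $\bar y$. This is a true literal of $C$ at $(\bar x,\bar y,\bar z)$. Hence the blocks form a model of $\kappa$.

\emph{Forward direction.} Given a chain model, take $\N\times\{0,\ldots,h-1\}$, with the lexicographic successor as witness. Give $(a,i)$ phase $i$ and the unary predicates of $a$. Define $R((a,i),(b,j))$ according to $j$. If $j$ has label $Q$, it is $Q(a,b)$. If $j$ is the reset phase, it is false. If $j$ is labelled by a clause, it is true up to and including the first reset, and afterwards it follows the recursion in (K3). It is true at every later reset because the clause holds at $(a,a+1,b)$. So the sentence is satisfied.

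By (K1), the first coordinates within any block are indiscernible in the chain model, and hence equal. The blocks therefore correspond exactly to the numbers $a$, and we recover the chain model.
\end{proof}

\section{Appendix B: Refuting a General Upgrade}

A \emph{tiling sentence} has unary functions $h,v,h',v'$ and a unary predicate for each tile in a finite set. It says that $h$ and $v$ commute and have the inverses $h'$ and $v'$, that each element carries one tile, and that the tiles at $x,hx,vx$ match. It is satisfiable iff the tiles cover $\mathbb Z^2$. Berger's reduction of non-halting to this problem \cite{Ber66} gives a SAT reduction from $\FO$ to tiling sentences.

\begin{proposition}
No model of a tiling sentence interprets an infinite linear order. Hence tiling sentences do not form an interpretation class.
\end{proposition}

\begin{proof}
Replace the functions by their graphs, which gives a relational structure of bounded degree. Suppose it interprets an infinite linear order $<$. By Gaifman's theorem \cite{Gai82}, there is $r$ such that the truth of the formula for $<$ in this structure depends only on the isomorphism type of the $r$-neighbourhood of its arguments.

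Take infinitely many tuples representing distinct points of the order. After passing to a subsequence, each coordinate is either constant or never repeats. Balls are finite, and there are finitely many types of $r$-neighbourhoods. So two of the tuples have the form $\bar c\bar a$ and $\bar c\bar b$, where $\bar a,\bar b,\bar c$ are at distance greater than $2r+1$ from each other and $\bar a,\bar b$ have isomorphic $r$-neighbourhoods. Then $\bar c\bar a<\bar c\bar b$ iff $\bar c\bar b<\bar c\bar a$, which is impossible.
\end{proof}

\end{document}
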